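# Fair on Average: The Cost and Complexity of Origin-Based Price Fairness in Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Origin-based price fairness bounds the gaps between the demand-weighted average fares of the origins in a vehicle sharing system. Kim (2026) gives a tractable relaxation for linear demand with prices capped at the largest valuation, and leaves the other cases open. We treat them for static policies with $N$ locations and $K$ vehicles.

Section 1 shows that the rule has little force when deterrent prices are allowed. If valuations are bounded, prices have no ceiling, and every origin has at least $D\ge3$ destinations, then any policy can be made perfectly fair without lowering a single price, at a loss of at most a fraction $2\log_2(N+1)/D$ of its revenue. Versions hold for unbounded valuations and for high finite ceilings. The bound is nearly sharp, since fairness can cost almost all revenue when $D\log D=o(\log N)$.

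Section 2 shows that on sparse networks the best perfectly fair revenue is NP-hard to approximate within a factor $K-\varepsilon$ or $N^{1-\varepsilon}$, for linear demand without the cap and for exponential demand.

Section 3 gives a linear relaxation of pseudo-polynomial size for Lipschitz demand and arbitrary finite caps. It yields the essentially matching factor $\min\{K,4N\}$ up to an additive $\varepsilon$, and a second guarantee suited to dense networks.

**Notation.** We use the general network model of Kim (2026, Section 3), with $N\ge2$ and $K\ge1$. The arc set is $\mathcal A\subseteq[N]\times[N]$, and an *origin* is a location with an outgoing arc. Requests for arc $(i,j)$ form a Poisson process of rate $\Lambda_{ij}>0$. A request becomes a ride if a vehicle is waiting at $i$ and the customer accepts the price $p_{ij}$, which has probability $\bar F_{ij}(p_{ij})$. Each $\bar F_{ij}$ is continuous and nonincreasing and tends to $0$. The largest valuation is $b_{ij}:=\sup\{p:\bar F_{ij}(p)>0\}\in(0,\infty]$, and a price $p_{ij}\ge b_{ij}$ *closes* the arc.

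A vehicle that ends a trip at $i$ is sent empty to $j\ne i$ with probability $\theta_{ij}$, at cost $c_{ij}\ge0$, and otherwise waits. Trips from $i$ to $j$, loaded or empty, take independent times with mean $1/\mu_{ij}\in(0,\infty)$. For a static policy $(p,\theta)$, the *revenue* $\mathcal R_K(p,\theta)$ is the long-run rate of fares minus costs under the best initial placement of the fleet.

## 1 Equal averages by abandonment

A rule on average fares is an appealing way to regulate shared mobility. It leaves the platform free to price individual trips, and asks only that no neighborhood be more expensive than another on average. Elmachtoub and Kim (2026) point to a weakness, which they call strategic market abandonment. The price of a closed trip enters the average although nobody pays it, so the platform can lift a low average by giving up a trip.

This section asks how far that can go. Can the platform meet the rule at every origin at once and keep the rest of its prices? The difficulty is that closing a trip is not a local decision. It deprives the destination of vehicles, and such losses can compound along routes of up to $N$ trips. Theorem 1.1 shows that the platform can limit the compounding to $\log_2(N+1)$ steps, whatever the network and the fleet size.

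### 1.1 Model

Given distances $d_{ij}>0$ and a ceiling $p_{\max}\in(0,\infty]$, prices are finite and satisfy $0\le p_{ij}\le d_{ij}p_{\max}$. The *average fare* of origin $i$ is

$$u_i(p):=\sum_j T_{ij}\frac{p_{ij}}{d_{ij}},\qquad T_{ij}:=\frac{\Lambda_{ij}}{\sum_k\Lambda_{ik}}.$$

Prices are *$W$-fair* if $|u_i(p)-u_k(p)|\le W$ for all origins $i,k$, and *perfectly fair* if this holds with $W=0$. In the notation of Kim (2026), $W=(1-\alpha)\Delta$. Let $\mathcal R^{\rm o}_K(W)$ be the supremum of revenue over $W$-fair static policies, and $\mathcal R_K^*$ the supremum over all static policies.

Put $\bar b:=\max_{\mathcal A}b_{ij}/d_{ij}$. A *bundle* is a nonempty set $S$ of arcs out of one origin such that

$$p_{\max}\sum_{(i,j)\in S}T_{ij}\ \ge\ \bar b. \tag{1.1}$$

Pricing a bundle at the ceiling thus lifts the average fare of its origin to at least $\bar b$. When $p_{\max}=\infty$, every nonempty set of arcs out of an origin is a bundle, so an origin with at least $D$ destinations can be split into $D$ bundles.

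### 1.2 Result

Lowering a price from above $b_{ij}$ to $b_{ij}$ does not change revenue, so it suffices to start from policies with $p\le b$.

**Theorem 1.1 (Fairness by abandonment).** *Suppose that $\bar b<\infty$ and that the arcs of every origin are partitioned into $D\ge3$ bundles. Let*

$$\rho:=\Big(1-\frac2D\Big)^{\lfloor\log_2(N+1)\rfloor}\ \ge\ 1-\frac{2\log_2(N+1)}{D}.$$

*For every $K$ and every static policy $(p,\theta)$ with $p\le b$ and positive revenue, there is a static policy $(p',\theta')$ such that:*

*(i) $p'$ is perfectly fair.*

*(ii) $\mathcal R_K(p',\theta')\ge\rho\,\mathcal R_K(p,\theta)$.*

*(iii) $p'\ge p$ on every arc, and $p'$ differs from $p$ on at most $6N$ bundles.*

*If $\bar b=p_{\max}=\infty$, the same holds with $\rho$ replaced by any smaller number. In both cases $\rho\,\mathcal R_K^*\le\mathcal R_K^{\rm o}(W)\le\mathcal R^*_K$ for every $W\ge0$.*

The theorem needs no regularity of demand, no comparability of the arrival rates, and no bound on repositioning costs. The proof, in Appendix A, constructs $(p',\theta')$ by solving polynomially many linear programs and inverting the demand curves.

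As an example, take $1000$ locations with demand between all pairs and no ceiling. Whatever the demand rates, the platform can equalize all average fares exactly and keep more than 98% of its revenue. It changes at most $6000$ of its million prices, and no rider pays less. On such a network the rule protects riders from very little unless it comes with a ceiling.

The bundles to close must be chosen jointly. If each origin chose one at random, a route through $\ell$ origins would survive with probability only $(1-1/D)^\ell$. We instead solve a linear program that gives up at most a fraction $2/D$ of revenue, and whose vertices close a bundle at more than half of the origins that still need one. Those origins then pass vehicles on in fixed proportions, which removes them from the next program.

Counting fractional coordinates at a vertex is the standard tool of iterative rounding (Lau et al., 2011). The closest combinatorial results we know limit the number of arcs a node may use (Chen et al., 2007; Donovan et al., 2007). They concern single-sink flows and node congestion, whereas here the flow is a circulation and no arc may receive more flow than before.

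Theorem 1.1 also shows that the problem without fairness is a useful relaxation of the problem with it. Write

$$\underline\omega:=\max\Big\{\frac{K}{2K-1},\ 1-\sqrt{\frac NK}\Big\}.$$

The first term is the universal guarantee of Elmachtoub and Shi (2026) for static pricing without fairness, and the second appears in Kim (2026).

**Corollary 1.2 (A fair policy from one convex program).** *In the setting of Theorem 1.1 with $\bar b<\infty$, suppose that each $\bar F_{ij}$ is strictly decreasing on $[0,b_{ij}]$ and that each revenue curve $q\bar F_{ij}^{-1}(q)$ is concave. Then one convex program, followed by the construction of Theorem 1.1, gives a perfectly fair policy with revenue at least $\rho\,\underline\omega\,\mathcal R_K^*$.*

### 1.3 How many destinations are needed

A dependence on $N$ cannot be avoided.

**Proposition 1.3 (The cost of fairness on trees).** *Let $2\le B\le D$ with $B$ dividing $D$, let $h\ge1$, and let $\varepsilon>0$. There is a network with linear demand, $N\le3DB^h$ locations, and $D$ equally weighted arcs at every origin, such that for all large $K$ and all $p_{\max}\ge D\bar b$,*

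$$\frac{\mathcal R^{\rm o}_K(0)}{\mathcal R_K^*}\ \le\ 1-\frac BD\Big(1-\Big(1-\frac1B\Big)^h\Big)+\varepsilon .$$

With $B=D$ the bound is $(1-1/D)^h+\varepsilon$. For each fixed $D\ge3$, the worst-case ratio is therefore polynomially small in $N$, with an exponent between $\Omega(1/(D\log D))$ and $O(1/D)$. With $B=h$ and $D\le h^h$, the loss is $\Omega(\log N/(D\log\log N))$, within a factor $O(\log\log N)$ of Theorem 1.1.

In particular, without a ceiling the worst-case ratio tends to one if $D/\log N\to\infty$, and to zero if $D\log D/\log N\to0$. We do not know the exact rate between these bounds.

## 2 Hardness on sparse networks

When origins have few destinations, fairness can be costly, and the natural benchmark is the best fair policy. With linear demand and the cap $p_{ij}\le b_{ij}$, Kim (2026, Section 3.5) reduces the relaxed problem to a one-dimensional family of convex programs. This section shows that no such guarantee holds in general. The proof is in Appendix B.

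**Theorem 2.1 (Inapproximability).** *Let $W=0$, $d_{ij}=1$, and $p_{\max}=c_{ij}=3$, and let every origin have at most three arcs. Let demand be linear on every arc, or exponential on every arc. Fix $\varepsilon\in(0,1)$.*

*(a) For every fixed $K\ge2$, it is NP-hard to approximate $\mathcal R_K^{\rm o}(0)$ within a factor $K-\varepsilon$.*

*(b) If $K\le N$ is part of the input, it is NP-hard to approximate $\mathcal R_K^{\rm o}(0)$ within a factor $N^{1-\varepsilon}$.*

*Both parts hold with all numerical data and their reciprocals bounded by a polynomial in $N$. The two cases to be distinguished are separated at a revenue of at least $1/3$.*

Exponential demand has $b_{ij}=\infty$, so the cap at the largest valuation does not help there. Both demand models have concave revenue curves, for which static pricing without fairness has an efficient factor-two guarantee (Elmachtoub and Shi, 2026). The hardness therefore comes from the fairness rule.

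The mechanism is again abandonment. An origin with two low-value arcs can reach a high average only by giving up one of them, which turns it into a switch. Setting the switches so that vehicles reach two different markets is a disjoint paths problem.

Recursive reductions from disjoint paths go back at least to Björklund et al. (2004), and Shepherd and Vetta (2017) use the same problem for confluent flows. Feinberg (2000) proves a related hardness result for deterministic policies in constrained Markov decision processes.

## 3 A relaxation for arbitrary caps

This section allows any finite caps $p_{ij}\le\hat p_{ij}\le d_{ij}p_{\max}$, with $p_{\max}<\infty$, and any $W\ge0$. The benchmark $\mathcal R_K^{\rm o}(W)$ is taken over prices that respect these caps. Revenue curves need not be concave. All proofs are in Appendix C.

**Assumption 3.1.** For some $\gamma$, $|\bar F_{ij}(p)-\bar F_{ij}(p')|\le\gamma|p-p'|/d_{ij}$ for all arcs and all admissible prices.

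### 3.1 The relaxation

A *menu* at origin $i$ is an admissible price vector $m=(m_j)_j$ for its arcs. Fix a step $g>0$ and a level $\bar u\in g\mathbb Z\cap[0,p_{\max}]$. Let $\mathcal M_i(\bar u)$ be the set of menus with average fare in $[\bar u-W,\bar u]$ and $T_{ij}m_j/d_{ij}\in g\mathbb Z$ for all $j$. Any choice of one such menu per origin is $W$-fair.

The relaxation lets an origin divide its availability among several menus. Its variables are the availabilities $\pi_{im}\ge0$ and the rates $y_{ij}\ge0$ of empty moves. With $\Pi_i:=\sum_m\pi_{im}$ and $x_{ij}:=\Lambda_{ij}\sum_m\pi_{im}\bar F_{ij}(m_j)$, it reads

$$\begin{aligned}\max\quad&\sum_{i,m,j}\pi_{im}\Lambda_{ij}\,m_j\bar F_{ij}(m_j)-\sum_{i\ne j}c_{ij}y_{ij}\\ \text{s.t.}\quad&\sum_j(x_{ij}+y_{ij})=\sum_j(x_{ji}+y_{ji}),\qquad \Pi_i\le1\qquad\forall i,\\&\sum_i\Pi_i+\sum_{i,j}\frac{x_{ij}+y_{ij}}{\mu_{ij}}\le K.\end{aligned}\tag{3.1}$$

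Flows that are not defined are read as zero. Let $J^{\rm o}$ be the largest value of (3.1) over the levels $\bar u$ at which every origin has a menu.

Availabilities appear as variables as in Kim (2026), and the last constraint is the one used by Elmachtoub and Shi (2026, Lemma 2). There can be exponentially many menus, but they are the paths of a small acyclic graph, so (3.1) has a compact form.

### 3.2 From the relaxation to posted prices

Let $\Lambda_{\rm tot}:=\sum_{\mathcal A}\Lambda_{ij}$. Write $\Lambda_{\max}$, $\hat p_{\max}$, $d_{\max}$, $c_{\max}$, $\mu_{\max}$, and $\mu_{\min}$ for the extreme values of the data, and put

$$\kappa:=c_{\max}+\hat p_{\max}\Big(1+\frac{2\mu_{\max}}{\mu_{\min}}\Big).$$

**Theorem 3.2 (Guarantees under any cap).** *Let Assumption 3.1 hold, let $\varepsilon>0$, and take $g\le\varepsilon/\big((N+1)\Lambda_{\rm tot}(d_{\max}+\gamma\kappa)\big)$. Then $J^{\rm o}\ge\mathcal R_K^{\rm o}(W)-\varepsilon$, and there is a $W$-fair static policy with*

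$$\mathcal R_K(p,\theta)\ \ge\ \max\Big\{\frac{J^{\rm o}}{\min\{K,4N\}},\ \ \underline\omega\,\big(J^{\rm o}-2N\kappa\Lambda_{\max}\big)\Big\}.$$

*Both $J^{\rm o}$ and the policy are obtained from linear programs whose number and size are polynomial in $N$ and $p_{\max}/g$.*

The running time is polynomial in the magnitudes of the data, so it is polynomial on the linear-demand instances of Theorem 2.1. Unless P = NP, the first guarantee is therefore the best possible for every fixed $K$, and the best possible in $N$ up to a factor $N^\varepsilon$.

The second guarantee is the one that matters on dense networks. It loses the traffic of only $2N$ arcs, by an argument in the spirit of Aubin and Ekeland (1976). Suppose that $\kappa$ is bounded and that the best fair revenue is of order $N^2\Lambda_{\max}$, as when a fixed share of all pairs carry comparable profitable traffic. With $\varepsilon$ small enough, the policy then earns a fraction $1-O(1/N)-\sqrt{N/K}$ of the best fair revenue.

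# Appendices

## A Proofs for Section 1

Lemma A.1 passes between policies and flows, and is used in all three appendices. Lemma A.2 is the rounding step behind Theorem 1.1.

### A.1 Policies and flows

A *point* is a triple $(p,\Pi,y)$ with $\Pi\ge0$ and $y\ge0$. Its loaded flows are $x_{ij}:=\Pi_i\Lambda_{ij}\bar F_{ij}(p_{ij})$, and it is *balanced* if $x+y$ is a circulation. Its *value*, *workload*, and *size* are

$$J:=\sum p_{ij}x_{ij}-\sum c_{ij}y_{ij},\qquad\nu:=\sum\frac{x_{ij}+y_{ij}}{\mu_{ij}},\qquad\zeta:=\sum_i\Pi_i+\nu.$$

A balanced point is *feasible* if $\Pi\le1$ and $\zeta\le K$. For $\zeta>0$, let $Z_m$ be the coefficient of $z^m$ in $e^{\nu z}\prod_i(1-\Pi_iz)^{-1}$, and put $\omega_m:=Z_{m-1}/Z_m$.

We use the following classical facts (Gordon and Newell, 1967; Baskett et al., 1975; Barbour, 1976), in the form given by Kim (2026, Lemmas C.1–C.3). Under a static policy, the route of each vehicle is a Markov chain on locations and trips. Suppose that the flows of a point solve the traffic equations of a closed class of this chain. Then $m$ vehicles in that class have a product-form stationary law with normalizing constant $Z_m$, and their long-run availabilities and flows are $\omega_m$ times those of the point.

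Under the product-form law, the number $X_i$ of vehicles waiting at $i$ and the number $Y$ in transit satisfy

$$\mathbb P_m(X_i\ge j)=\Pi_i^j\,\omega_m\cdots\omega_{m-j+1},\quad \mathbb E_mY=\omega_m\nu,\quad \mathbb E_mX_i=\omega_m\Pi_i(1+\mathbb E_{m-1}X_i), \tag{A.1}$$

for $1\le j\le m$. Moreover $\omega_m$ is nondecreasing in $m$, and $\omega_K\ge1-\sqrt{N/K}$ whenever $\Pi\le1$ and $\nu\le K$.

**Lemma A.1 (Policies and points).**

*(i) $\omega_K$ is nonincreasing in $\Pi$ and $\nu$, and*

$$\omega_K\ge\max\Big\{\frac1\zeta,\ \frac{K}{\zeta+(K-1)\max_i\Pi_i}\Big\}.$$

*In particular $\omega_K\ge\underline\omega>1/2$ at every nonzero feasible point.*

*(ii) For every static policy, $\mathcal R_K(p,\theta)$ is the sum of the values of finitely many balanced points with prices $p$ that use disjoint sets of locations. Point $C$ has $\omega_{K_C}=1$ for some $K_C\ge1$, where $\sum_CK_C\le K$. The sum of these points is feasible.*

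*(iii) For every balanced point with $J>0$ there is a $\theta$ such that $\mathcal R_K(p,\theta)\ge\omega_KJ$. The vehicles visit only locations through which the point sends flow.*

*Proof.* (i) By (A.1) and monotonicity in $m$, both $\mathbb E_mX_i$ and $\mathbb E_mY$ are nondecreasing in $m$. Hence $\partial\log\omega_K/\partial\log\Pi_i=\mathbb E_{K-1}X_i-\mathbb E_KX_i\le0$, and likewise for $\nu$. Next, $\omega_K\ge\omega_1=1/\zeta$. Finally, counting vehicles with (A.1) gives

$$K=\omega_K\Big(\zeta+\sum_i\Pi_i\,\mathbb E_{K-1}X_i\Big)\le\omega_K\big(\zeta+(K-1)\max_i\Pi_i\big).$$

(ii) Every vehicle eventually enters a closed class, so the best placement puts a fixed number $K_C$ of vehicles in each class $C$. Discard the empty classes and those that consist of one location without demand, since they earn nothing. For each other class take its stationary availabilities and flows, which form a balanced point with $\omega_{K_C}=1$.

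All trips that end at a given location have the same continuation, so different classes use different locations. Each availability is at most $1$ and at most the mean number of waiting vehicles. Hence point $C$ has size at most $K_C$, and the sum is feasible.

(iii) Set $\Pi_i$ to zero wherever no loaded flow leaves $i$, which does not lower $\omega_K$. Let $\eta_i$ be the total flow through $i$, and put $\theta_{ij}:=y_{ij}/\eta_i$ if $\eta_i>0$ and $\theta_{ij}:=0$ otherwise. By balance, the flows of the point solve the traffic equations of $(p,\theta)$, so their support is a union of closed classes.

Draw the numbers of vehicles in these classes from the product-form law on the whole support. Conditionally on these numbers, that law is stationary in each class, so the expected revenue is $\omega_KJ$. The best placement earns at least as much. □

### A.2 Emptying one bundle at every origin

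Call each loaded arc and each empty move a *link*.

**Lemma A.2 (Halving).** *Let $f\ge0$ be a circulation on the links that passes through $n$ locations, and let $\mathcal J$ be a linear function with $\mathcal J(f)>0$. Suppose that the links out of each origin are partitioned into $D\ge3$ groups. There are factors $\sigma_i,\tau_{ik}\in[0,1]$ with the following properties. Let $f'$ be obtained by multiplying all flow out of each location $i$ by $\sigma_i$, and the flow in group $k$ of origin $i$ further by $\tau_{ik}$.*

*(a) $f'$ is a circulation and $\mathcal J(f')\ge(1-2/D)^{\lfloor\log_2(n+1)\rfloor}\mathcal J(f)$.*

*(b) At each origin, either some group has no flow under $f$ and every $\tau_{ik}$ is $1$, or one or two of the $\tau_{ik}$ are $0$.*

*(c) At most $4n$ of the $\tau_{ik}$ lie strictly between $0$ and $1$.*

*Proof.* We proceed in rounds, writing $f$ for the current circulation. Let $U$ be the set of origins at which all $D$ groups carry positive flow, and stop if $U=\emptyset$. A round multiplies the flow in group $k$ of each $i\in U$ by some $s_{ik}\in[0,1]$, and all flow out of each $i\notin U$ by a common factor $\sigma_i(s)$.

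*Step 1: eliminating the locations outside $U$.* Let $\eta_i$ be the flow through $i$. On the locations with $\eta_i>0$, let $P_{il}$ be the fraction of the flow out of $i$ that goes to $l$. The positive vector $\eta$ is invariant for $P$, so these locations split into closed communicating classes. On every class that misses $U$, set $\sigma_i(s):=1-2/D$, which keeps that class balanced.

Let $S$ be the set of locations outside $U$ whose class meets $U$. On $S$, define $\sigma(s)$ by the balance equations

$$\sigma_l\eta_l=\sum_{i\in S}\sigma_i\eta_iP_{il}+\sum_{i\in U}\sum_{k=1}^Ds_{ik}f_{ik\to l}\qquad(l\in S),$$

where $f_{ik\to l}$ is the flow from group $k$ of $i$ into $l$. The chain reaches $U$ from every location of $S$, so $I-P_{SS}$ has the nonnegative inverse $\sum_rP_{SS}^r$.

Thus on $S$ the vector $\sigma(s)$ is linear in $s$ with nonnegative coefficients, and it equals $1$ when $s\equiv1$. It follows that $\sigma_i(s)\in[0,1]$ whenever $s\in[0,1]^{U\times[D]}$.

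The resulting flow $f(s)$ is affine in $s$ and balanced outside $U$. Balance on $U$ is a system of $|U|$ homogeneous linear equations in $s$. They sum to zero identically, because the imbalances of any flow sum to zero, so their rank is at most $|U|-1$.

*Step 2: the linear program.* Let $s$ be an optimal vertex of

$$\max\ \mathcal J(f(s))\quad\text{s.t.}\quad f(s)\text{ is balanced on }U,\quad\sum_{k=1}^D(1-s_{ik})=2\ \ \forall i\in U,\quad0\le s\le1. \tag{A.2}$$

The constant vector $s\equiv1-2/D$ is feasible and gives the flow $(1-2/D)f$. Hence the optimum is at least $(1-2/D)\mathcal J(f)$. Replace $f$ by $f(s)$.

*Step 3: counting.* Let $n_i$ be the number of $k$ with $0<s_{ik}<1$. At a vertex, the columns of the equality constraints that belong to these coordinates are linearly independent. They meet only the balance equations and the equations $\sum_k(1-s_{ik})=2$ of the origins with $n_i\ge1$. Therefore

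$$\sum_{i\in U}n_i\le|U|-1+\#\{i:n_i\ge1\},\qquad\text{i.e.,}\qquad\sum_{i\in U}(n_i-1)^+\le|U|-1. \tag{A.3}$$

An origin stays in $U$ only if none of its $s_{ik}$ is zero. In that case the numbers $1-s_{ik}$ are each less than $1$ and sum to $2$, so $n_i\ge3$. No location enters $U$, since a group without flow never gains any. By (A.3), the next set $U'$ satisfies $|U'|\le(|U|-1)/2$.

*Step 4: conclusion.* The number $|U|+1$ is at least halved in each round, so there are at most $\lfloor\log_2(n+1)\rfloor$ rounds. Let $\tau_{ik}$ and $\sigma_i$ be the products of the corresponding factors over the rounds. This gives (a).

An origin leaves $U$ in the first round in which one of its $s_{ik}$ vanishes, and (A.2) allows at most two to vanish. This gives (b). By (A.3), a round has at most $2|U|$ fractional coordinates, and the sizes of $U$ sum to at most $2n$. This gives (c). □

*Proof of Theorem 1.1.* Take the points of Lemma A.1(ii). Discard those whose value is not positive, and give their vehicles, together with any unused ones, to one that remains. Every remaining point $C$ then has $\omega_{K_C}\ge1$, and their values $J_C$ sum to at least $\mathcal R_K(p,\theta)$.

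*Step 1: flows.* At each origin use the bundles as groups, adding the empty moves to the first group. Apply Lemma A.2 to the flow of each point, with $\mathcal J$ equal to fares at the old prices minus costs. The points use disjoint locations, so their factors do not conflict. At an origin that none of them uses, put $\Pi_i:=0$ and $\tau_{ik}:=1$.

Every origin now has at least one *abandoned* bundle, defined as follows. If some $\tau_{ik}$ vanish, the corresponding bundles are abandoned. Otherwise we abandon one bundle that carried no flow, and then either its arcs were already closed or $\Pi_i=0$.

*Step 2: prices, when $\bar b<\infty$.* Put $\Pi_i':=\sigma_i\Pi_i$. On a bundle with $0<\tau_{ik}<1$, continuity gives prices $p'_{ij}\in[p_{ij},b_{ij}]$ with $\bar F_{ij}(p'_{ij})=\tau_{ik}\bar F_{ij}(p_{ij})$. Price the abandoned bundles at $b_{ij}$ for the moment, and leave all other prices unchanged. These prices are admissible because (1.1) implies $\bar b\le p_{\max}$.

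The prices $p'$ and availabilities $\Pi'$ produce exactly the loaded flows of Lemma A.2, and every average fare is at most $\bar b$. At each origin, now raise the prices on one abandoned bundle continuously toward the ceiling. This changes no flow. By (1.1) the average fare reaches $\bar b$, and we stop there. This proves (i).

No price has fallen. At most $2N$ bundles are abandoned and at most $4N$ others are repriced, which proves (iii).

*Step 3: revenue.* The new version of point $C$ is balanced. Its value is at least $\rho J_C$, since no price has fallen. Its availabilities and workload have not increased, so it still has $\omega_{K_C}\ge1$ by Lemma A.1(i). Apply Lemma A.1(iii) to each point with its own $K_C$ vehicles. The resulting subsystems use disjoint locations, so their revenues add, which proves (ii).

*Step 4: unbounded valuations.* Let $\bar b=p_{\max}=\infty$, and price the bundles that are not abandoned as in Step 2. For large $\bar u$, give the abandoned arcs of each origin the common normalized price that makes its average fare equal to $\bar u$. These prices tend to infinity with $\bar u$, so the loaded flows on abandoned arcs tend to zero.

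Offset the flow on each such arc $(i,j)$, $i\ne j$, by an equal empty flow from $j$ to $i$. An abandoned arc that carries flow also did so under the original policy, so each point stays within its original locations. As $\bar u\to\infty$, its added cost and workload vanish. Since $\omega_{K_C}$ is continuous, Step 3 gives (ii) with any factor below $\rho$. Parts (i) and (iii) hold as before for large $\bar u$. □

*Proof of Corollary 1.2.* Restrict prices to $p\le b$ and maximize $J$ over the feasible points. In the variables $(x,\Pi,y)$ the constraints are linear. The fares on each arc are the perspective of a concave revenue curve, so this is a convex program, as in Kim (2026, Proposition 3.2).

Its value is at least $\mathcal R_K^*$ by Lemma A.1(ii). If the value is positive, parts (i) and (iii) of that lemma give a policy that earns at least $\underline\omega\mathcal R_K^*$, and Theorem 1.1 applies. Otherwise zero prices and no repositioning suffice. □

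### A.3 The lower bound

*Proof of Proposition 1.3.* *The network.* Take a rooted tree of height $h$ in which every internal vertex has $B$ children. Each vertex of the tree is an origin with $D$ arcs, and each arc leads to its own *stop*, a location without demand. Thus $N\le2(D+1)B^h\le3DB^h$.

Each stop has one free empty move. For an internal vertex, $D/B$ of its stops lead to each child, and for a leaf, all of its stops lead to the root. Every other empty move costs $2$. Let $d_{ij}=\mu_{ij}=1$.

Fix small $\beta,\delta>0$. The arcs of an internal vertex at depth $r$ have $\Lambda_{ij}=B^{-r}/D$ and $b_{ij}=\delta$. The arcs of a leaf have $\Lambda_{ij}=B^{-h}/(D\beta)$ and $b_{ij}=1$. Demand is linear, $\bar F_{ij}(p)=(1-p/b_{ij})^+$.

*Without fairness.* Charge $0$ at internal vertices and $1-\beta$ at leaves, set $\Pi_i=1$ at every origin, and use the free moves. This point is balanced and has value $1-\beta$. By Lemma A.1, $\liminf_{K\to\infty}\mathcal R_K^*\ge1-\beta$.

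*With fairness.* Take a perfectly fair policy with common average $\bar u$, and its feasible point from Lemma A.1(ii). Fares at internal vertices total at most $h\delta$. If $\bar u<\delta$, every price at a leaf is below $D\delta$, so fares at leaves total at most $D\delta/\beta$.

Suppose that $\bar u\ge\delta$, so that every internal vertex has a closed arc. Decompose the flow into simple cycles. A leaf arc is followed by a costly move unless the cycle next enters the root, which it does at most once. A cycle with $k\ge1$ costly moves therefore collects at most $k+1\le2k$ in leaf fares, which does not exceed its cost. Every other cycle runs from the root to one leaf and back, and collects a leaf fare of at most $1$.

It remains to bound the total flow of these last cycles. Let $\phi_r$ be the largest flow that they send through a vertex of height $r$, divided by $B^{r-h}$. Then $\phi_0\le1$, since $x_{ij}\le\Lambda_{ij}$. At a vertex of height $r\ge1$, the closed arc limits one child to a fraction $1-B/D$ of its nominal flow. Hence

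$$\phi_r\le\Big(1-\frac1B\Big)\phi_{r-1}+\frac1B\Big(1-\frac BD\Big),\qquad\text{so}\qquad\phi_h\le1-\frac BD\Big(1-\Big(1-\frac1B\Big)^h\Big).$$

The fair revenue is at most $h\delta+\max\{D\delta/\beta,\phi_h\}$ for every $K$. Choosing $\beta$ small, then $\delta$ small, and then $K$ large completes the proof. □

## B Proofs for Section 2

We reduce from the following problem, which is NP-complete (Fortune et al., 1980). Given a directed graph $G$ and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

We may delete all loops and all arcs out of $t_1$ and $t_2$. We may also replace the arcs out of any vertex by a binary out-tree, so that all out-degrees are at most two. We then add a loop at each vertex of out-degree one. None of these changes affects the answer. Let $n$ be the resulting number of vertices.

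**The network.** The block $H_0$ is a single *leaf*, which is its own entry. The block $H_r$ consists of a copy of $G$, with entry $s_1$, and two copies of $H_{r-1}$. It has five further arcs:

- three out of $t_1$, namely to the entry of the first copy of $H_{r-1}$, to $s_2$, and to $t_1$ itself;
- two out of $t_2$, namely to the entry of the second copy and to $t_2$ itself.

The network is $H_h$ for some $h\ge1$. Its entry is the *root*, and each of its $L:=2^h$ leaves has one arc, which leads to the root. Thus $L\le N\le L(n+1)$.

Leaf arcs have $\Lambda_{ij}=1$, and $\bar F_{ij}(p)$ is $(1-p/2)^+$ in the linear case and $e^{-p}$ in the exponential case. In both cases $p\bar F_{ij}(p)\le q:=\bar F_{ij}(1)$, and $q\ge1/3$.

For $\xi\in(0,1/10]$, put $M:=\lceil4N/\xi\rceil$ and $\delta:=\xi/(18NM)$. Every other arc has $\Lambda_{ij}=M$, and $\bar F_{ij}(p)$ is $(1-p/\delta^2)^+$ or $e^{-p/\delta^2}$, respectively. On these arcs

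$$p\bar F_{ij}(p)\le\delta^2\ \text{ for all }p,\qquad\bar F_{ij}(p)\le\delta\ \text{ for }p\ge\delta. \tag{B.1}$$

All trips have $\mu_{ij}=M$.

**Lemma B.1 (Without disjoint paths).** *If the paths do not exist, then $\mathcal R_K^{\rm o}(0)\le q(1+\xi)$ for every $K$.*

*Proof.* Take a perfectly fair policy with common average $\bar u$, and its feasible point from Lemma A.1(ii). By (B.1), fares on non-leaf arcs total at most $3NM\delta^2$. If $\bar u<\delta$, leaf fares total at most $N\delta$ and the claim follows.

Let $\bar u\ge\delta$. Every non-leaf origin then has an arc priced at least $\delta$. Choose one and call it *blocked*. The blocked arcs carry total flow at most $NM\delta$.

*At most one leaf is reachable from the root along unblocked arcs.* A block can be entered only at its entry. By induction it therefore suffices to show that, within a copy of $G$, the vertices $t_1$ and $t_2$ are not both reachable from $s_1$.

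Every vertex other than $t_1$ has at most one unblocked arc, so the walk from $s_1$ is determined until it meets $t_1$ or $t_2$. If it meets neither, there is nothing to prove. If it meets $t_2$ first, it stays there or leaves the copy, and $t_1$ is not reachable.

If it meets $t_1$ first, along a path $P_1$, then $t_2$ can be reached only by the walk from $s_2$. Should that walk meet $P_1$, it follows $P_1$ to $t_1$ and reaches nothing new in the copy. So it can reach $t_2$ only along a path disjoint from $P_1$, which does not exist.

*Revenue.* The reachable leaf, if there is one, earns at most $q$. Decompose the flow into simple cycles. Each contains at most one leaf arc, since all leaf arcs enter the root. A cycle through the arc of any other leaf contains a path from the root to that leaf, and hence an empty move or a blocked arc.

In the first case, the cost $3$ of the move is at least the leaf fare. Cycles of the second kind have total flow at most $NM\delta$. Revenue is therefore at most $q+3NM\delta+3NM\delta^2\le q+\xi/3\le q(1+\xi)$. □

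**Lemma B.2 (With disjoint paths).** *If the paths exist, then*

$$\mathcal R_K^{\rm o}(0)\ \ge\ \frac{K\,q\,(1-\xi)}{1+\xi+(K-1)/L}.$$

*Proof.* Take simple disjoint paths, and use them in every copy of $G$. Set prices as follows.

- At $t_1$, price the loop at $3$ and the other two arcs at $0$.
- At every origin with two arcs, price one at $0$ and the other at $2$. On the paths, the free arc is the next arc of the path, and at $t_2$ it is the arc that leaves the copy.
- At every leaf, charge $1$.

All average fares equal $1$.

Send flow $q$ from the root along the free arcs, splitting it equally at each copy of $t_1$, and return it through the leaf arcs. Each leaf receives $q/L$, which corresponds to $\Pi_i=1/L$. Every other location carries flow at most $1$, which corresponds to $\Pi_i\le1/M\le1/L$.

By (B.1), these availabilities put flow at most $\delta$ on the expensive arc of each non-leaf origin. Unless that arc is a loop, offset its flow by an equal empty flow in the opposite direction.

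The resulting point is balanced, with $J\ge q-3N\delta\ge q(1-\xi)$. Its size is at most $1+4N/M\le1+\xi$. Here the leaves contribute $1$, and the other availabilities, the intended flows, the expensive arcs, and the empty moves each contribute at most $N/M$. Lemma A.1(i) and (iii) give the claim. □

*Proof of Theorem 2.1.* For (a), take the smallest $L=2^h\ge K/\xi$. The ratio of the bounds in Lemmas B.2 and B.1 is at least $K(1-\xi)/\big((1+2\xi)(1+\xi)\big)$. This exceeds $K-\varepsilon$ for a small enough constant $\xi$.

For (b), take $\xi=1/10$ and $K=L$, where $L$ is the smallest power of two with $L^\varepsilon\ge3(n+1)$. The ratio then exceeds $L/3$, and $N^{1-\varepsilon}\le L^{1-\varepsilon}(n+1)\le L/3$.

In both cases the network has size polynomial in $n$, and its data are polynomially bounded. □

## C Proofs for Section 3

A solution of (3.1) is a feasible point in which an origin may mix several menus. The next lemma applies to such points as well.

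**Lemma C.1 (Repair by empty moves).** *Take a feasible point of value $J$, and change its prices while keeping $\Pi$. Suppose that the absolute changes in the loaded flows sum to at most $\delta$, and that total fares fall by at most $\varphi\ge0$. Then there is a feasible point with the new prices and value at least $J-\varphi-(\kappa-\hat p_{\max})\delta$.*

*Proof.* Consider an arc $(i,j)$ with $i\ne j$. If its flow fell, add an equal empty flow from $i$ to $j$. If its flow rose, add an equal empty flow from $j$ to $i$. This restores balance at a cost of at most $c_{\max}\delta$, and the size has grown by at most $2\delta/\mu_{\min}$.

Multiply $(\Pi,y)$ by $s:=K/(K+2\delta/\mu_{\min})$ to restore feasibility. Since $J\le\hat p_{\max}\mu_{\max}K$, the new value is at least

$$J-(1-s)J-\varphi-c_{\max}\delta\ \ge\ J-\varphi-\Big(c_{\max}+\frac{2\hat p_{\max}\mu_{\max}}{\mu_{\min}}\Big)\delta.\qquad\square$$

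*Proof of Theorem 3.2.* *Step 1: the upper bound.* Take a $W$-fair policy with largest average fare $u$, and its feasible point from Lemma A.1(ii). Put $\bar u:=\max\{0,\ g\lfloor u/g\rfloor-Ng\}$.

At each origin, round every number $T_{ij}p_{ij}/d_{ij}$ down to a multiple of $g$. If their sum exceeds $\bar u$, lower them further in steps of $g$ until the sum equals $\bar u$. If it does not exceed $\bar u$, it is at least $\max\{0,u-W-Ng\}\ge\bar u-W$. In either case the new menu lies in $\mathcal M_i(\bar u)$, and the average fare has fallen by at most $(N+1)g$.

The new prices $p'\le p$ therefore satisfy

$$\sum_{\mathcal A}\Lambda_{ij}\frac{p_{ij}-p'_{ij}}{d_{ij}}\ \le\ E:=(N+1)g\Lambda_{\rm tot}.$$

Loaded flows change by at most $\gamma E$ in total, and fares fall by at most $d_{\max}E$. Lemma C.1 gives a solution of (3.1) whose value is within $(d_{\max}+\gamma\kappa)E\le\varepsilon$ of the revenue of the policy. Hence $J^{\rm o}\ge\mathcal R_K^{\rm o}(W)-\varepsilon$.

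*Step 2: a compact form.* For each origin, order its arcs and form a layered graph. A node records the number of arcs priced so far and the partial sum of $T_{ij}m_j/d_{ij}$, which takes at most $1+p_{\max}/g$ values. An edge chooses the next price. The menus in $\mathcal M_i(\bar u)$ are the paths whose final sum lies in $[\bar u-W,\bar u]$.

Fares and loaded flows are additive along these paths. So $(\pi_{im})_m$ can be replaced by a flow of value $\Pi_i$ in the layered graph. A path decomposition recovers an optimal solution of (3.1) that uses polynomially many menus.

Fix such a solution at the best level $\bar u$. If $J^{\rm o}=0$, any fair prices without repositioning suffice, so let $J^{\rm o}>0$. Below, an origin whose availability is zero posts an arbitrary menu from $\mathcal M_i(\bar u)$.

*Step 3: the first guarantee.* Drop the menus that have no demand, and take an optimal vertex of (3.1) restricted to the remaining menus in use. The balance equations have rank at most $N-1$, and there are at most $N+1$ other constraints. So at most $2N$ variables are positive.

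Call a balanced point *pure* if each location has at most one positive variable, which is a menu or an empty move. Every nonzero balanced point dominates a nonzero pure one. To see this, choose one positive variable at each location that has any. The choices define a Markov chain on these locations, since every location that receives flow also sends flow. The stationary flow of a closed class of this chain, scaled down, is the required point.

Subtract the largest possible multiple of such a point, and repeat. Each subtraction removes a positive variable, so the solution is a sum of at most $2N$ pure feasible points. Their values $J_r$ and sizes $\zeta_r$ satisfy $\sum_rJ_r=J^{\rm o}$ and $\sum_r\zeta_r\le K$.

Each pure point has $W$-fair prices. By Lemma A.1, one with $J_r>0$ gives a policy that earns at least $\max\{J_r/\zeta_r,\ J_r/2\}$. Some $r$ has $J_r/\zeta_r\ge J^{\rm o}/K$, and some $r$ has $J_r/2\ge J^{\rm o}/(4N)$.

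*Step 4: the second guarantee.* Return to the solution of Step 2, and fix $\Pi$ and $y$. On each arc out of an origin with $\Pi_i>0$, the solution defines a distribution over grid prices. Consider all families of such distributions, one per arc, that preserve:

- the expected average fare of each origin;
- the net loaded outflow of each location;
- the workload.

Apart from the normalization of each distribution, these are at most $N+(N-1)+1=2N$ independent linear equations. Choose a vertex of this polytope that maximizes fares. Its value is at least $J^{\rm o}$, and at most $2N$ of its distributions charge more than one price.

Replace each of these distributions by its mean price. The caps are respected and the average fares do not change, so the prices are $W$-fair. Loaded flows change by at most $2N\Lambda_{\max}$ in total, and fares fall by at most $2N\Lambda_{\max}\hat p_{\max}$.

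Lemma C.1 gives a feasible point with these prices and value at least $J^{\rm o}-2N\kappa\Lambda_{\max}$. If this number is positive, Lemma A.1 turns the point into a policy that earns at least $\underline\omega$ times it. We return the policy from Steps 3 and 4 with the best guarantee. □
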